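# Depth Medians without Elliptical Symmetry: High-Dimensional Equivalence to the Sample Mean for Every Symmetric Log-Concave Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficiencies of depth-based estimators are usually computed for elliptically symmetric distributions in low dimension. In this paper, we find the first-order behavior of the halfspace (Tukey) median and the projection median in high dimension without elliptical symmetry. Let the dimension $d$ and the ratio $n/d$ tend to infinity, where $n$ is the sample size. For every centrally symmetric log-concave distribution, both medians are within $o_p(\sqrt{d/n})$ of the sample mean in Mahalanobis distance. This remains true if they are computed after $o(\sqrt{nd})$ observations have been replaced by outliers. Their efficiencies relative to the mean therefore tend to one uniformly over this class, although the univariate median has efficiency $1/3$ at the uniform distribution and $2$ at the Laplace distribution. The proof rests on a normal approximation that covers all projections of a log-concave distribution, and on an extremal inequality for ground state energies of spherical spin glasses.

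## Keywords

Halfspace Median, Projection Median, Log-Concave Distribution, Asymptotic Efficiency, High Dimension

## 1. Introduction and Preliminaries

Depth functions give estimators of multivariate location that are affine equivariant and resist outliers. A basic question is how much efficiency this resistance costs. Wang [1] studied it for depth-based trimmed means, motivated by the advantage of trimmed means over the median on the line. At the bivariate normal distribution, the 40% halfspace depth trimmed mean has efficiency 0.87, against the values 0.76 and 0.77 reported by Zuo [2] for the halfspace and projection medians. However, the efficiency of this trimmed mean falls to 0.63 in dimension eight, and all the efficiencies in [1] are for elliptically symmetric distributions. This leaves the question of whether a depth-based estimator can stay efficient when the dimension is large and the distribution is not elliptical. We show that, under conditions that include all symmetric log-concave distributions, the two medians do.

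Let $F_n$ be the empirical distribution of $X_1,\dots,X_n\in\mathbb R^d$. The *halfspace depth* [3] and the *outlyingness* of a point $\theta$ are

$$HD_n(\theta)=\inf_{\|u\|=1}F_n\{x:u\cdot x\ge u\cdot\theta\},\qquad O_n(\theta)=\sup_{\|u\|=1}\frac{|u\cdot\theta-\mathrm{Med}_u|}{\mathrm{MAD}_u},$$

where $\mathrm{Med}_u$ and $\mathrm{MAD}_u$ are the median and the median absolute deviation of $u\cdot X_1,\dots,u\cdot X_n$. A *halfspace median* $HM_n$ is any maximizer of $HD_n$. A *projection median* $PM_n$ is any minimizer of $O_n$. At continuous centrally symmetric distributions, their limiting breakdown points are $1/3$ and $1/2$ [4] [5] [6].

For fixed $d$, the limit distributions were obtained by Bai and He [7], Massé [8], and Zuo [6]. They are given by min-max problems for Gaussian processes and do not yield explicit efficiencies. For growing $d$, Chen, Gao, and Ren [9] proved that $HM_n$ has the optimal error rate at contaminated elliptical models. Further bounds, some for nonelliptical models, are in [10] [11] [12] [13]. These results determine the error at most up to a constant factor, and efficiency depends on that factor.

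Our main result implies that, for every centrally symmetric log-concave distribution with nonsingular covariance matrix $\Sigma$,

$$\|\Sigma^{-1/2}(T_n-\bar X_n)\|=o_p(\sqrt{d/n}),\qquad T_n\in\{HM_n,PM_n\},\tag{1}$$

when $d\to\infty$ and $n/d\to\infty$. The error of $\bar X_n$ itself is $(1+o_p(1))\sqrt{d/n}$. Examples are the uniform distributions on all symmetric convex bodies, and all linear images of vectors with independent Laplace or logistic coordinates.

By Klartag's central limit theorem [14], most projections of a standardized log-concave vector are nearly normal. This does not give (1), because a depth is determined by the worst directions, which may be exceptional. We deal with them in two steps. First, we show that *every* projection is close in distribution to one of $e^{o(d)}$ fixed projections plus independent normal noise. This splits the depth process into $e^{o(d)}$ pieces, each comparable to a spherical spin glass. Second, we show that no piece has a larger ground state energy than the purely normal one.

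Several known tools are used. They are Klartag's Poincaré inequality [15], the ground state formula of Chen and Sen [16] and Jagannath and Tobasco [17], and the existence of many nearly orthogonal near-maximizers, first proved for the Sherrington-Kirkpatrick model by Chatterjee [18] and used here in the form of Huang and Sellke [19]. Averaging over such maximizers to gain uniform concentration is an idea of Subag [20]. We also adapt the Lindeberg method of [21], the idea of second-order Poincaré inequalities [22], and the decomposition of a measure by exponential tilts [23].

The conditions and the normal approximation are given in Section 2. The main theorem is in Section 3, and efficiencies are derived in Section 4. All proofs are in the **Appendix**.

Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, $b=\Phi^{-1}(3/4)$, and $\eta=\sqrt{d/n}$. The unit sphere is $S^{d-1}$, and $N$ is a standard normal vector independent of everything else. Distances between distributions are Prokhorov distances. Positive constants $c$ and $C$ do not depend on $n$ or $d$.

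## 2. Conditions and a Normal Approximation for All Projections

For each $d$, let $Z$ be a random vector in $\mathbb R^d$ with mean $0$ and covariance matrix $I$. We use the following conditions, in which $K$ does not depend on $d$ or on $u\in S^{d-1}$.

($C_1$) $\mathrm{Var}\,g(Z)\le\psi_d\,E\|\nabla g(Z)\|^2$ for all smooth $g$, with $\psi_d=o(d^{1/4})$.

($C_2$) $Z$ and $-Z$ have the same distribution, $E(u\cdot Z)^4\le8$, and $E\exp(|u\cdot Z|/K)\le2$.

($C_3$) $u\cdot Z$ has a density $f_u\le K$ with $f_u(0)\ge1/K$, and $f_u(t)\to f_u(0)$ as $t\to0$, uniformly in $u$ and $d$.

($C_4$) $f_u$ is nonincreasing on $[0,\infty)$.

**Remark.** Symmetric log-concave vectors satisfy all four conditions, with absolute constants. By [15], $\psi_d\le C\log d$ for $d\geq 2$. Each $f_u$ is even and log-concave with variance one. Hence it has uniformly exponential tails, fourth moment at most 6, and $12^{-1/2}\le f_u(0)\le2^{-1/2}$; see [24]. Chebyshev's inequality then gives $f_u(1/2)\ge c$, and log-concavity gives $0\le f_u(0)-f_u(t)\le C|t|$.

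Fix an integer $k\geq1$. We call a set $S\subset\mathbb R^d$ *$\varepsilon$-normal about $a$* if, for all $u_1,\dots,u_k\in S$, the distributions of

$$(u_j\cdot Z)_{j\le k}\qquad\text{and}\qquad\big(a\cdot Z+(u_j-a)\cdot N\big)_{j\le k}$$

are within $\varepsilon$ of each other.

**Theorem 1.** *Assume* ($C_1$), *and fix $k$ and $\varepsilon>0$. For all large $d$, the sphere $S^{d-1}$ can be partitioned into at most $e^{\varepsilon d}$ Borel sets, each of which is $\varepsilon$-normal about some point of the unit ball.*

**Remark.** Theorem 1 needs no symmetry, so it applies to all standardized log-concave vectors. It has no exceptional set of directions.

## 3. Asymptotic Representations

Let $\Xi$ be the class of series $\xi(r)=\sum_{l\ge1}c_lr^l$ with $c_l\ge0$ and $\xi(1)-\xi(r)\le\arccos r$ on $[-1,1]$. For $\xi\in\Xi$, put

$$Q(\xi)=\inf_\nu\frac12\left\{\int\big(\xi(1)-\xi(s)\big)\,d\nu(s)+\int_0^1\frac{dr}{A_\nu(r)}\right\},\qquad A_\nu(r)=\int\big(1-\max(r,s)\big)\,d\nu(s),\tag{2}$$

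where $\nu$ ranges over nonzero measures on $[0,1)$ with $A_\nu(0)<\infty$. Define

$$\xi_0(r)=\arcsin r-r,\qquad \kappa=Q(\xi_0)/\sqrt{2\pi}.$$

The Appendix shows that $\sqrt\pi/2\le\kappa<\infty$.

To allow heavy tails, we include a random scale. Let

$$X_i=\mu+R_i\Sigma^{1/2}Z_i,\qquad i=1,\dots,n,\tag{3}$$

where $\Sigma$ is positive definite, the $Z_i$ are copies of $Z$, the $R_i$ are copies of a positive variable $R$, and all these variables are independent. The distribution of $R$ does not depend on $d$, and $\varsigma=E(1/R)<\infty$.

**Theorem 2.** *Let $d\to\infty$ and $n/d\to\infty$ in model* (3). *The medians and $HD_n$ may be computed after $o(\sqrt{nd})$ observations have been replaced by arbitrary points, which may depend on the sample.*

1) *Under* ($C_1$)-($C_3$),

$$\big\|\Sigma^{-1/2}(HM_n-\mu)-\bar Z_n/\varsigma\big\|=o_p(\eta),\qquad \max_\theta HD_n(\theta)=\tfrac12-\kappa\eta+o_p(\eta).$$

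2) *Under* ($C_1$)-($C_4$) *and with $R\equiv1$,*

$$\big\|\Sigma^{-1/2}(PM_n-\mu)-\bar Z_n\big\|=o_p(\eta).$$

*In particular,* (1) *holds along every sequence of nondegenerate centrally symmetric log-concave distributions, where $\bar X_n$ is the mean before replacement.*

**Remark.** The maximal depth has the same constant $\kappa$ for all these distributions. The proof gives no useful rate for the $o_p$ terms, so it does not say how large $d$ must be in practice. The bound 8 in ($C_2$) is needed only for the extremal inequality in Lemma 4. We do not know how far it can be raised.

## 4. Asymptotic Relative Efficiencies

Efficiency is classically defined by letting $n\to\infty$ with $d$ fixed and no contamination. Let $V$ be any limit point in distribution of the tight sequence $\sqrt n\,\Sigma^{-1/2}(T_n-\mu)$. If $ER^2<\infty$, define

$$ARE(T,\bar X)=d\,E(R^2)\big/E\|V\|^2.$$

This equals the determinant-based efficiency of [1] when $V$ has mean zero and covariance proportional to $I$. Otherwise it is a lower bound for that efficiency.

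**Corollary 1.** 1) *For both medians, $ARE(T,\bar X)\to1$ as $d\to\infty$, uniformly over all nondegenerate centrally symmetric log-concave distributions.*

2) *In model* (3), *under* ($C_1$)-($C_3$) *and with $ER^2<\infty$,*

$$ARE(HM,\bar X)\to E(R^2)\,[E(1/R)]^2\ge1\qquad\text{as }d\to\infty.$$

**Table 1** compares these limits with the univariate values. In high dimension, the median loses both its disadvantage at the uniform distribution and its advantage at the Laplace distribution. It keeps an advantage when heavy tails come from a common random scale.

**Table 1.** $ARE(HM,\bar X)$ for $d=1$ and as $d\to\infty$. The first three rows also hold for $PM$.

| Distribution | $d=1$ | $d\to\infty$ |
|---|---|---|
| Uniform on a symmetric convex body | $1/3$ | $1$ |
| Normal | $2/\pi$ | $1$ |
| Independent Laplace coordinates | $2$ | $1$ |
| Multivariate $t$, 5 degrees of freedom | $256/(27\pi^2)\approx0.96$ | $128/(27\pi)\approx1.51$ |

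**Corollary 2.** *Let $R\equiv1$, and let $Z$ be log-concave and invariant under permutations and sign changes of its coordinates. Let $T_n$ be an affine equivariant version of either median, computed without contamination. If $d\to\infty$ and $n/d\to\infty$, then for any unit vectors $e=e_d$,*

$$\sqrt n\;e\cdot\Sigma^{-1/2}(T_n-\mu)\xrightarrow{d}N(0,1).$$

## Appendix: Proofs of Main Results

Theorem 1 requires two lemmas. Call a random vector $v$ *spread*, with constant $K_1$, if $\|v\|\le K_1$ and $E|e\cdot v|^3\le K_1d^{-3/2}$ for every unit vector $e$.

**Lemma 1.** Assume ($C_1$). If $v$ is spread and independent of $Z$, and $B$ is a complex function with $|B|\le1$, then

$$E_v\Big|E_Z\big[B(Z)\big(e^{iv\cdot Z}-e^{-\|v\|^2/2}\big)\big]\Big|\le C(K_1)\,\psi_d\,d^{-1/4}.$$

*Proof.* Put $r_t(v)=E_Z[B(Z)(v\cdot Z-it\|v\|^2)e^{itv\cdot Z}]$. Differentiating $e^{t^2\|v\|^2/2}E_Z[B(Z)e^{itv\cdot Z}]$ in $t$ shows that the inner expectation has modulus at most $\int_0^1|r_t(v)|\,dt$.

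Fix $t\in[0,1]$. Choose $\omega(v)$ of modulus one with $\omega r_t=|r_t|$, and let $U(z)=E_v[\omega(v)e^{itv\cdot z}v]$. Then

$$E_v|r_t(v)|\le E|Z\cdot U(Z)-\operatorname{div}U(Z)|.$$

Let $\tilde v$ be an independent copy of $v$. The sums of squared moduli of the entries of $U$, $\nabla U$ and $\nabla^2U$ are at most $E|v\cdot\tilde v|^j\le Cd^{-j/2}$, with $j=1,2,3$ respectively. Likewise, $\|\nabla\operatorname{div}U\|^2\le Cd^{-1/2}$.

Write $U(z)=U_0+Jz+U_1(z)$, where $U_0=EU(Z)$ and $J=E\nabla U(Z)$. Both $U_1(Z)$ and $\nabla U_1(Z)$ have mean zero, so two applications of ($C_1$) give $E\|U_1(Z)\|^2\le C\psi_d^2d^{-3/2}$. Now

$$Z\cdot U-\operatorname{div}U=U_0\cdot Z+(Z\cdot JZ-\operatorname{tr}J)+(\operatorname{tr}J-\operatorname{div}U)+Z\cdot U_1.$$

The first three terms have mean zero. By ($C_1$), their variances are at most $C\psi_dd^{-1/2}$. The last term has mean modulus at most $\sqrt d\cdot C\psi_dd^{-3/4}$. Since $\psi_d\ge1$, the result follows. □

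**Lemma 2.** Assume ($C_1$), and fix $k$, $K_1$ and $\varepsilon$. For all large $d$, every spread distribution $\lambda$ with constant $K_1$, and every $\|a\|\le1$, there is a Borel set $S$ with $\lambda(S)\ge1-\varepsilon$ such that $a+S$ is $\varepsilon$-normal about $a$.

*Proof.* Rounding to a finite $d^{-1/2}$-net keeps $\lambda$ spread and changes the relevant distances by $o(1)$. So we may assume that $\lambda$ has finite support and aim for distance $\varepsilon/2$. Call $(v_1,\dots,v_k)$ bad if the distance for $u_j=a+v_j$ exceeds $\varepsilon/2$.

Take a measure $\pi$ on bad tuples of largest total mass $|\pi|$, subject to the sum of its $k$ marginals being at most $\lambda$. Let $S$ be the set of points where this constraint is strict. By maximality, $S^k$ contains no bad tuple. Also $\lambda(S^c)\le k|\pi|$.

Suppose that $|\pi|>\varepsilon/k$ along a sequence $d\to\infty$. The marginals of $\pi/|\pi|$ are at most $(k/\varepsilon)\lambda$. Hence $\sum_jt_jv_j$ is spread under $\pi/|\pi|$ for each fixed $t\in\mathbb R^k$. Apply Lemma 1 with $B(z)=\exp(i\sum_jt_j\,a\cdot z)$, and integrate against $e^{-\|t\|^2}dt$. This gives bad tuples for which the difference of the two characteristic functions tends to zero in $L^1(e^{-\|t\|^2}dt)$. The distributions have bounded second moments, so their distance tends to zero. This is a contradiction. □

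**Proof of Theorem 1.** It suffices to partition a $d^{-1/2}$-net $\mathcal N$ of the sphere, with $\log|\mathcal N|\le Cd\log d$, into $(\varepsilon/2)$-normal sets. Assume $\varepsilon\le1$ and put $\gamma=\varepsilon/3$.

Let $\lambda$ be uniform on a nonempty set $\mathcal R\subset\mathcal N$. Choose $t\in\mathbb R^d$ to maximize

$$\log\int e^{t\cdot u}\,d\lambda(u)-\frac{\|t\|^2}{2\gamma d}.$$

Let $\lambda_t$ be the probability measure proportional to $e^{t\cdot u}\lambda$, and let $a$ be its mean. Stationarity gives $t=\gamma d\,a$. Thus $\|t\|\le\gamma d$ and $\lambda_t\le e^{2\gamma d}\lambda$. Maximality gives

$$\log\int e^{s\cdot(u-a)}\,d\lambda_t(u)\le\frac{\|s\|^2}{2\gamma d}\qquad\text{for all }s\in\mathbb R^d.$$

So $u-a$ is spread under $\lambda_t$, with a constant depending only on $\gamma$.

By Lemma 2, some subset of $\mathcal R$ of $\lambda_t$-measure at least $1/2$ is $(\varepsilon/2)$-normal about $a$. It contains at least the fraction $e^{-2\gamma d}/2$ of $\mathcal R$. Starting from $\mathcal R=\mathcal N$, remove such subsets one at a time. The net is exhausted after at most $1+2e^{2\gamma d}\log|\mathcal N|\le e^{\varepsilon d}$ steps. □

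For Theorem 2, we need some facts on Gaussian fields. Call a family of centered Gaussian fields on uniformly bounded subsets of $\mathbb R^{kd}$ *regular* if the following hold uniformly over the family and in $d$: the variances are at most $C/d$, the expected sup norms are bounded, and the expected largest increment over distance $r$ tends to zero with $r$. Passing to a net and applying the Sudakov-Fernique error bound [25] gives:

**(G)** For each $\varepsilon>0$ there is $\varepsilon_1>0$ such that, if the covariances of two regular fields on the same set differ by at most $\varepsilon_1/d$, then their expected suprema differ by at most $\varepsilon$.

For $\xi\in\Xi$, let $G_\xi$ be the centered Gaussian field on $S^{d-1}$ with covariance $\xi(u\cdot v)/d$. By Dudley's entropy bound, these fields are regular, and $E\sup|G_\xi|\to0$ as $\xi(1)\to0$, uniformly in $d$. The following results are known for polynomial $\xi$.

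**(S1)** ([16] [17]; see Theorem 2.1 of [19].) In probability, $\sup G_\xi$ converges to

$$\inf_A\frac12\Big\{\xi'(0)A(0)+\int_0^1\xi''A+\int_0^1\frac1A\Big\},$$

where $A$ ranges over positive, nonincreasing, concave functions on $[0,1]$.

**(S2)** (Corollary 1.7 and Remark 1.8 of [19].) Let $\xi'(0)=0$, and fix $l$ and $\varepsilon>0$. With probability tending to one, there are $v_1,\dots,v_l\in S^{d-1}$ with $|v_i\cdot v_j|\le\varepsilon$ for $i\ne j$ and $G_\xi(v_j)\ge\sup G_\xi-\varepsilon$ for all $j$.

**Lemma 3.** Uniformly in $\xi\in\Xi$, $E\sup G_\xi\to Q(\xi)$. Moreover, (S2) holds uniformly over $\xi\in\Xi$ with $\xi'(0)=0$.

*Proof.* The functions $A_\nu$ are exactly the nonzero, continuous, nonincreasing, concave functions that vanish at 1. Integration by parts gives

$$\int(\xi(1)-\xi(s))\,d\nu(s)=\xi'(0)A_\nu(0)+\int_0^1\xi''A_\nu.\tag{4}$$

Replacing $A$ by $A+\varepsilon$, or by $\min\{A,(1-r)^{3/4}/\varepsilon\}$, shows that the infimum in (S1) is $Q(\xi)$ for polynomials. Gaussian concentration turns (S1) into convergence of expectations.

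Taking the minimum of two trial functions in (4) gives $Q(\xi)\le Q(\xi+\zeta)\le Q(\xi)+Q(\zeta)$. Trial functions proportional to $(1-r)^{3/4}$ show that $Q$ is bounded on $\Xi$, and that $Q(\zeta)\to0$ as $\zeta(1)\to0$ within $\Xi$.

Putting $r=1-1/m$ in the definition of $\Xi$ gives $\sum_{l>m}c_l\le Cm^{-1/2}$. By truncating and rounding down, every $\xi\in\Xi$ is the sum of a polynomial from a finite list and some $\zeta\in\Xi$ with $\zeta(1)$ as small as desired. Both claims now follow from the polynomial case. □

We next describe the fields that arise from the sets in Theorem 1. Let $Y$ be a symmetric random variable with a finite fourth moment, and put

$$g=Ee^{-Y^2/2},\qquad h^Y(s)=I\{Y+s\le0\}-\tfrac12+g\phi(0)(Y+s).$$

Let $N_1,N_2$ be jointly standard normal with correlation $r$, independent of $Y$. The density of $Y+N_1$ at zero is $g\phi(0)$. The derivative in $r$ of a bivariate normal distribution function is its density, so

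$$C_Y(r):=E\,h^Y(N_1)h^Y(N_2)=C_Y(0)+\frac{\xi_Y(r)}{2\pi},\qquad \xi_Y(r)=\int_0^r\frac{Ee^{-Y^2/(1+s)}}{\sqrt{1-s^2}}\,ds-g^2r.\tag{5}$$

The Hermite expansion of $h^Y$ given $Y$ shows that $\xi_Y$ has nonnegative coefficients. Hence $\xi_Y\in\Xi$. For $Y=0$, it is the function $\xi_0$ of Section 3. Define

$$T=1-e^{-Y^2/2},\quad x=ET=1-g,\quad\tau=ET^2,\quad\Gamma=\frac{x(8x-1)}7+\frac{64}{315}(x-\tau).$$

Note that $x^2\le\tau\le x$.

**Lemma 4.** 1) $Q(\xi_Y)^2\le(1-\Gamma)Q(\xi_0)^2$.

2) If $EY^4\le8(EY^2)^2$, then $\Gamma\ge0$.

3) $Q(\xi_Y)\ge(1-3EY^2)Q(\xi_0)$.

*Proof.* 1) Write $Q_0=Q(\xi_0)$, $D_Y(s)=\xi_Y(1)-\xi_Y(s)$ and $\vartheta=\arccos s$, so that $D_0=\vartheta-(1-s)$. By (4) and the arithmetic-geometric mean inequality,

$$Q_0\ge\int_0^1\sqrt{\xi_0''}=\int_0^1r^{1/2}(1-r^2)^{-3/4}\,dr=\pi/\sqrt2.\tag{6}$$

The infimum defining $Q_0$ is attained. Indeed, $A_\nu(r)\ge A_\nu(0)(1-r)$, so $A_\nu(0)$ is bounded along a minimizing sequence. Helly's selection theorem and Fatou's lemma give a minimizing concave function. It vanishes at 1 because $\int\xi_0''=\infty$. Denote it by $A=A_\nu$, and put $L=A(0)=\int(1-s)\,d\nu$.

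Rescaling $\nu$ shows that $\int D_0\,d\nu=\int_0^1A^{-1}=Q_0$. Adding a small point mass at $s$ shows that

$$P(s):=D_0(s)-\int_0^1\frac{1-\max(r,s)}{A(r)^2}\,dr\ge0.$$

Since $\int P\,d\nu=0$, the function $P$ vanishes on the support of $\nu$. It is twice continuously differentiable on $[0,1)$, with $P'(s)=\int_0^sA^{-2}-\xi_0'(s)$.

Let $s_0$ be the smallest point of the support. If $s_0>0$, then $A=L$ on $[0,s_0]$ and $P'(s_0)=0\le P''(s_0)$. These give $s_0\xi_0''(s_0)\le\xi_0'(s_0)$, which is impossible because $\xi_0'$ is strictly convex and vanishes at 0. Hence $s_0=0$ and $P(0)=0$.

The inequality $P(s)\ge P(0)$ and the bound $A(r)\ge L(1-r)$ now give

$$\xi_0(s)\le\int_0^s\frac{s-r}{A(r)^2}\,dr\le\frac{-\log(1-s)-s}{L^2}.$$

At $s=4/5$, this yields $L^2\le6.36<(8/7)^2\pi^2/2$. By (6), $L\le8Q_0/7$, so

$$\Lambda:=\frac1L\int\vartheta\,d\nu=1+\frac{Q_0}L\ge\frac{15}8.$$

We use $\nu$ as a trial measure for $\xi_Y$. By (5),

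$$D_Y(s)=\int_0^\vartheta E(1-T)^{1+\tan^2(t/2)}\,dt-g^2(1-s).$$

For $0\le t\le\pi/2$, we have $(1-T)^{\tan^2(t/2)}\le1-T\tan^2(t/2)\le1-Tt^2/4$. Therefore, on $[0,1]$,

$$D_0-D_Y\ge x\vartheta+(x-\tau)\vartheta^3/12-x(2-x)(1-s).$$

Since $\vartheta^2\ge2(1-s)$, the Cauchy-Schwarz inequality gives $\int\vartheta^3d\nu\ge4L/\Lambda$. Dividing by $Q_0=(\Lambda-1)L$, we obtain

$$\frac1{Q_0}\int(D_0-D_Y)\,d\nu\ge x-\frac{x(1-x)-(x-\tau)/3}{\Lambda-1}-\frac{x-\tau}{3\Lambda}.$$

The right side is nondecreasing in $\Lambda$, because $0\le x-\tau\le x(1-x)$. It equals $\Gamma$ at $\Lambda=15/8$. Optimizing over multiples of $\nu$ in (2) gives $Q(\xi_Y)^2\le Q_0\int D_Y\,d\nu\le(1-\Gamma)Q_0^2$.

2) We may assume $x>0$. As a function of $Y^2$, the variable $T$ is increasing and $T/Y^2$ is decreasing. So $T/x-Y^2/EY^2$ has mean zero and changes sign at most once, from positive to negative. Multiplying it by the increasing function $T/x+Y^2/EY^2$ and taking expectations gives $\tau/x^2\le EY^4/(EY^2)^2\le8$. If $x\ge1/8$, then $\Gamma\ge0$ directly. Otherwise, $\Gamma\ge x(1-8x)(64/315-1/7)\ge0$.

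3) On $[0,1]$, we have $D_Y\ge D_0-\vartheta EY^2$ and $D_0\ge\vartheta/3$. Thus $D_Y\ge(1-3EY^2)D_0$, and the claim follows from (2) by rescaling $\nu$. □

**Remark.** Comparing increments alone would not give $Q(\xi_Y)\le Q(\xi_0)$. If $Y=tY_1$, where $Y_1$ is Laplace with variance one, then $D_Y(0)-D_0(0)=t^4/4+O(t^6)$, which is positive for small $t$.

The next lemma is needed only for the projection median.

**Lemma 5.** Let $Y$ be symmetric and unimodal with $\Gamma\ge0$. Let $m$ be the median of $|Y+N_1|$, and put $\rho_Y=gm/b$. Then $\rho_Y^2\ge1-\Gamma$.

*Proof.* Write $\rho=\rho_Y$, and suppose that $\Gamma<1-\rho^2$. The density of $Y+N_1$ is largest at zero, so $g\phi(0)m\ge1/4$. Thus $\Gamma<1-(4b\phi(0))^{-2}<0.137$. Since $\Gamma\ge x(8x-1)/7$, we get

$$x<0.415,\qquad m^2<b^2\,\frac{1+8x/7}{1-x}<1.147.$$

Also $m\ge b$. Put $y=1-b/m$. Then $0\le y<0.371$, and $y<x$ because $\rho=(1-x)/(1-y)<1$.

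For $s^2\le3$, let $k(\ell)=\cosh(s\sqrt{2\ell})$. The power series of $k'-k''$ has nonnegative coefficients and constant term $s^2-s^4/3$. So the second derivative of $z\mapsto zk(-\log z)$, which is $(k''-k')/z$, is at most $-(s^2-s^4/3)$ on $(0,1]$. Expanding at $z=1$ gives

$$e^{-Y^2/2}\cosh(sY)\le1-(1-s^2)T-\tfrac12(s^2-s^4/3)T^2.$$

Multiply by $\phi(s)$, integrate over $[0,m]$, and take expectations. This gives $1/4\le\Phi(m)-1/2-m\phi(m)(x+m^2\tau/6)$. Hence

$$x+\frac{m^2\tau}6\le\frac{\Phi(m)-\Phi(b)}{m\phi(m)}=\int_0^ye^{m^2(t-t^2/2)}dt\le\int_0^y(1+t)^{m^2}dt\le y+0.51m^2y^2,$$

where the last step uses $(m^2-1)y/3<0.02$. Since $1-\rho=(m/b)(x-y)$,

$$\Gamma<2(1-\rho)\le(m^3/b)(1.02x^2-\tau/3).\tag{7}$$

On the other hand, $x<0.415$ gives

$$315\,\Gamma=360x^2+19x-64\tau\ge405x^2-64\tau.\tag{8}$$

We have $m^3/b<1.83$, so eliminating $\tau$ between (7) and (8) gives $\Gamma>0.99x^2$. It follows that $x<0.373$ and $m^2<b^2(1-0.99x^2)/(1-x)^2<1$. Thus $m^3/b<1.5$. With this bound, (7) and (8) give $93.5\tau<77x^2$, which contradicts $\tau\ge x^2$. □

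We now turn to the depth process. For $u\ne0$, let $f(u)$ be the density of $u\cdot Z$ at zero, and let $M(u)$ be the median of $|u\cdot Z|$. Put

$$h_u(z)=I\{u\cdot z\le0\}-\tfrac12+f(u)\,u\cdot z,\qquad H_n(u)=\frac1{\sqrt{nd}}\sum_{i=1}^nh_u(Z_i).$$

Let $G$ be the centered Gaussian field with the covariance of $H_n$. The two medians are treated together by means of a weight:

- For $HM_n$, assume ($C_1$)-($C_3$), and put $w(u)=1$ and $w_Y=1$.
- For $PM_n$, assume ($C_1$)-($C_4$), and put $w(u)=b\phi(0)/(f(u)M(u))$ and $w_Y=1/\rho_Y$.

Both $h_u$ and $w(u)$ depend only on the direction of $u$. By Lemmas 4 and 5,

$$w_Y\,Q(\xi_Y)/\sqrt{2\pi}\le\kappa\qquad\text{for every linear function }Y\text{ of }Z.\tag{9}$$

By ($C_3$), $P(|u\cdot Z|\le t)/(2t)\to f(u)$ as $t\to0$, uniformly on the sphere. Under ($C_4$), Chebyshev's inequality gives $f_u(t)\ge c$ whenever $t\geq0$ and $P(u\cdot Z>t)\ge1/8$, and hence on a fixed neighborhood of $M(u)$. Thus $f(u)$ and $w(u)$ are uniformly continuous functions of the distribution of $u\cdot Z$. On the sphere, they are equicontinuous and lie between positive constants.

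For unit vectors $u,v$, the signs of $u\cdot Z$ and $v\cdot Z$ differ with probability at most $C\|u-v\|^{2/3}$. Dudley's bound therefore applies to the indicator part of $G$. Its linear part is $f(u)$ times the inner product of $u$ with a normal vector of covariance $I/d$. So $G$ and $wG$ are regular on $1/2\le\|u\|\le2$.

We also need the following continuity property.

**(T)** Fix $r,\varepsilon>0$. There is $\varepsilon_1>0$ for which the following holds. Let $\|a\|\le1$, $r\le\sigma\le2$, $Y=a\cdot Z/\sigma$, $\|v_j\|=1$, and $1/2\le\|u_j\|\le2$. If the distributions of $(u_j\cdot Z)_{j=1,2}$ and $(\sigma(Y+v_j\cdot N))_{j=1,2}$ are within $\varepsilon_1$, then

$$|Eh_{u_1}(Z)h_{u_2}(Z)-C_Y(v_1\cdot v_2)|\le\varepsilon,\qquad|w(u_j)-w_Y|\le\varepsilon.$$

Indeed, $f(u_j)$ is then close to $g\phi(0)/\sigma$, and under ($C_4$) $M(u_j)$ is close to $\sigma m$. The variables involved have uniformly bounded fourth moments and marginal densities, so the expectations are close as well.

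For $\delta\ge0$ and a function $H$ on the sphere, define

$$V_\delta(H)=\min_{\|e\|=1}\ \sup_{\|u\|=1}w(u)\{H(u)+\delta f(u)\,u\cdot e\}.$$

**Lemma 6.** 1) $V_0(G)\le\kappa+o_p(1)$.

2) For each $\delta>0$, there is $c_\delta>0$ such that $P(V_\delta(G)\ge\kappa+c_\delta)\to1$.

*Proof.* Let $\hat G_Y$ be the centered Gaussian field on $S^{d-1}$ with covariance $C_Y(v_1\cdot v_2)/d$. By (5), it is the sum of $G_{\xi_Y}/\sqrt{2\pi}$ and an independent centered variable that does not depend on $v$.

1) By regularity, fix $r>0$ such that $E\sup wG\le\kappa$ on every subset of the sphere of diameter at most $2r$. Given $\varepsilon$, apply Theorem 1 with $k=2$ and a sufficiently small $\varepsilon_2\le\varepsilon$. Divide each set, with center $a$, into the part where $\|u-a\|\le r$ and parts where $\sigma<\|u-a\|\le\sigma+\varepsilon_2$, with $r\le\sigma\le2$. For large $d$, there are at most $e^{2\varepsilon d}$ parts in all.

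On a part of the second kind, put $Y=a\cdot Z/\sigma$ and $v(u)=(u-a)/\|u-a\|$. By (T), $d$ times the covariance of $wG$ is uniformly close to that of $w_Y\hat G_Y(v(u))$. By (G), Lemma 3 and (9), the expected supremum of $wG$ on this part is at most $\kappa+\varepsilon$.

Each of these suprema is sub-Gaussian about its mean, with variance parameter $C/d$. Taking the maximum over the parts gives $EV_0(G)\le\kappa+\varepsilon+C\sqrt\varepsilon$. Gaussian concentration completes the proof of 1).

2) Fix a small $q>0$, and put $l=\lceil q^{-6}\rceil$. The constants below do not depend on $q$. For a unit vector $e$, let $Y=q\,e\cdot Z$. By ($C_2$) and Taylor expansion,

$$C_Y(0)=E\big[\tfrac12-\Phi(Y)+g\phi(0)Y\big]^2\le Cq^6,\qquad\xi_Y'(0)=\mathrm{Var}(e^{-Y^2/2})\le Cq^4.$$

Also $w_Y\ge1-Cq^2$, since the distribution functions of $Y+N_1$ and $N_1$ differ by at most $Cq^2$.

The uniform distribution on the sphere is spread. Apply Lemma 2 with $k=2$ and $a=qe$, and then (T) with $\sigma=1$. This gives a set $S_e\subset S^{d-1}$ of uniform measure $1-o(1)$ such that, for all $v,\tilde v\in S_e$,

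$$d\,EG(qe+v)G(qe+\tilde v)=C_Y(v\cdot\tilde v)+o(1),\qquad w(qe+v)\ge1-Cq^2.$$

We may also require $|v\cdot e|\le q/4$ on $S_e$. All these statements are uniform in $e$.

Let $\mathcal V_e$ consist of the tuples in $S_e^l$ with $|v_i\cdot v_j|\le q^6$ for $i\ne j$, and put

$$B_e=\sup_{\mathcal V_e}\frac1l\sum_{j=1}^lG(qe+v_j).$$

Consider first the same supremum with $\hat G_Y(v_j)$ in place of $G(qe+v_j)$. Deleting the linear term of $\xi_Y$ changes the field by at most $Cq^2$ in expected sup norm. Lemma 3 then provides $l$ nearly orthogonal near-maximizers. By rotation invariance, each can be taken uniformly distributed, so all lie in $S_e$ with probability $1-o(1)$. By Lemma 4 3), the expected supremum is at least $\kappa-Cq^2-o(1)$. By (G), the same bound holds for $EB_e$.

On $\mathcal V_e$, the average defining $B_e$ has variance at most

$$\big(C_Y(0)+Cq^6+C/l+o(1)\big)/d\le Cq^6/d.$$

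Gaussian concentration gives $P(B_e<EB_e-q^2)\le\exp(-cd/q^2)$. A $(q/4)$-net of the sphere has at most $(12/q)^d$ points. So, for small $q$, with probability tending to one, $B_e\ge\kappa-Cq^2$ for every $e$ in the net.

On this event, take any unit vector $\tilde e$ and a net point $e$ within $q/4$ of it. Some $u=qe+v$ with $v\in S_e$ has $G(u)\ge\kappa-Cq^2$, and it satisfies $u\cdot\tilde e\ge q/4$. Hence $V_\delta(G)\ge\kappa-Cq^2+c\delta q$. Choosing $q$ small in terms of $\delta$ proves 2). □

We use two standard bounds for Vapnik-Chervonenkis classes; see Chapter 13 of [26]. For any distribution $F$ on $\mathbb R^d$, open or closed halfspaces $J,J_1,J_2$, and fixed $s\in(0,1)$, as $\eta\to0$,

$$E\sup_J|(F_n-F)(J)|\le C\eta,$$

$$E\sup_{F(J_1\triangle J_2)\le s}|(F_n-F)(J_1)-(F_n-F)(J_2)|\le C\eta\sqrt{s\log(e/s)}+o(\eta).\tag{10}$$

**Lemma 7.** If $d\to\infty$ and $n/d\to\infty$, then Lemma 6 holds with $H_n$ in place of $G$.

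*Proof.* We show that the distance between the distributions of $V_\delta(H_n)$ and $V_\delta(G)$ tends to zero. Write

$$H_n(u)=W_n(u)+f(u)\,u\cdot\bar Z_n/\eta,\qquad W_n(u)=\frac1{\sqrt{nd}}\sum_i\big(I\{u\cdot Z_i\le0\}-\tfrac12\big).\tag{11}$$

By (10) and $E\|\bar Z_n\|^2=\eta^2$, the process $wH_n$ is bounded and asymptotically equicontinuous in probability. So, with arbitrarily small error, we may restrict $u$ and $e$ to an $r$-net $\mathcal N$ of size at most $(3/r)^d$.

For $\beta\ge1$ and $z\in\mathbb R^{\mathcal N}$, put

$$\Pi_e(z)=\sum_{u\in\mathcal N}\exp\{\beta d\,(z_u+\delta w(u)f(u)\,u\cdot e)\},\qquad\Psi(z)=-\frac1{\beta d}\log\sum_{e\in\mathcal N}\Pi_e(z)^{-1}.$$

Then $\Psi$ is within $\beta^{-1}\log(3/r)$ of the min-max over the net. It suffices to compare $E\chi(\Psi(wH_n))$ and $E\chi(\Psi(wG))$ for fixed $r$, $\beta$, and a function $\chi$ with three bounded derivatives.

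Replace the $n$ vectors $y=(w(u)h_u(Z_i))_u$, one at a time, by independent Gaussian vectors with the same covariance. At one step, let $z$ be the normalized sum of the other terms. Then

$$\Psi\Big(z+\frac{ty}{\beta d}\Big)=\Psi(z)-\frac{\gamma(t)}{\beta d},\qquad\gamma(t)=\log\sum_e\frac{\pi_e}{\langle e^{ty}\rangle_e}.$$

Here $\pi_e$ are probabilities proportional to $\Pi_e(z)^{-1}$, and $\langle\cdot\rangle_e$ averages over $u$ with weights proportional to the terms of $\Pi_e(z)$. Neither depends on $y$. The required value of $t$ is $\beta\eta$, which tends to zero.

Differentiation and Hölder's inequality bound $|\gamma'|^3+|\gamma'\gamma''|+|\gamma'''|$ by a constant times

$$\frac{\sum_e\pi_e\langle|y|^3e^{ty}\rangle_e\langle e^{ty}\rangle_e^{-2}}{\sum_e\pi_e\langle e^{ty}\rangle_e^{-1}}\le\Big(\sum_e\pi_e\langle|y|^3e^{ty}\rangle_e\langle e^{-2ty}\rangle_e\Big)\Big(\sum_e\pi_e\langle e^{ty}\rangle_e\Big),$$

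where the inequality is Jensen's. The coordinates of $y$ have uniformly exponential tails in both models. So the right side has bounded expectation for small $t$.

In the Taylor expansion of $\chi\circ\Psi$ in $t$, the terms of order at most two have equal expectations in the two models. Each replacement therefore costs at most $C(\beta\eta)^3/(\beta d)$. The total cost is $C\beta^2\eta\to0$. □

**Proof of Theorem 2.** By affine invariance, take $\mu=0$ and $\Sigma=I$. Let $F$ be the distribution of $X_1$, let $F_n^*$ be the empirical distribution after replacement, and put $\Delta_n=\sup_J|(F_n^*-F)(J)|$. Replacement changes each empirical probability by $o(\eta)$, so $\Delta_n=O_p(\eta)$.

By ($C_3$) and dominated convergence, $F\{z:u\cdot z\le s\}=1/2+\varsigma f(u)s+o(s)$ as $s\to0$, uniformly in $u$ and $d$. Together with (10), this gives

$$F_n^*\{z:u\cdot z\le\eta s/\varsigma\}=\tfrac12+\eta\{W_n(u)+f(u)s\}+o_p(\eta),\tag{12}$$

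uniformly for unit $u$ and bounded $s$. The same holds for open halfspaces.

The population halfspace depth of $HM_n$ is at least $1/2-2\Delta_n$. In part 2), when $\Delta_n$ is small, we have $|\mathrm{Med}_u|+|\mathrm{MAD}_u-M(u)|\le C\Delta_n$ for all unit $u$, and so $O_n(PM_n)\le O_n(0)\le C\Delta_n$. In both cases,

$$\|T_n\|\le C\Delta_n\qquad\text{whenever }\Delta_n\le c.\tag{13}$$

Put $\theta_t=(\bar Z_n+\eta t)/\varsigma$ and

$$U_n(t)=\sup_{\|u\|=1}w(u)\{H_n(u)+f(u)\,u\cdot t\}.$$

In part 1), (11) and (12) give, uniformly for bounded $t$,

$$\tfrac12-HD_n(\theta_t)=\eta U_n(t)+o_p(\eta).$$

In part 2), (12) gives $\mathrm{Med}_u=-\eta W_n(u)/f(u)+o_p(\eta)$ and $W_n(-u)=-W_n(u)+o_p(1)$, uniformly in $u$. Hence, uniformly for bounded $t$,

$$b\phi(0)\,O_n(\theta_t)=\eta U_n(t)+o_p(\eta).$$

Write $T_n=\theta_{\hat t}$. By (13), $\|\hat t\|=O_p(1)$. The two expansions then give $U_n(\hat t)\le U_n(0)+o_p(1)$.

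Fix $\delta>0$. By Lemma 7, there is $c'>0$ such that, with probability tending to one, $U_n(t)\ge U_n(0)+c'$ for all $\|t\|=\delta$. Since $U_n$ is convex, the same bound holds for all $\|t\|\ge\delta$. Therefore $\|\hat t\|=o_p(1)$, which proves both representations.

Finally, $U_n$ is Lipschitz with a bounded constant, so $U_n(0)\ge V_\delta(H_n)-C\delta$. Letting $\delta\to0$ in Lemma 7 gives $U_n(0)\to\kappa$ in probability. Thus $U_n(\hat t)\to\kappa$, which gives the maximal depth. The log-concave case follows from the first remark of Section 2. □

**Proof of Corollary 1.** Take $\mu=0$ and $\Sigma=I$. The bounded differences inequality and (10) give $E(\Delta_n/\eta)^4\le C$. By (13), $\sqrt n\,T_n$ is tight for fixed $d$, and each limit point satisfies $E(\|V\|^2/d)^2\le C$.

Take any sequence of admissible distributions and limit points $V_d$, with $d\to\infty$. Choose $n=n_d\ge d^2$ so that the distributions of $n\|T_n\|^2/d$ and $\|V_d\|^2/d$ are within $1/d$. By tensorization, $\sqrt n\,\bar Z_n$ satisfies ($C_1$) with the same constant. Hence $n\|\bar Z_n\|^2/d$ has mean one and variance at most $4\psi_d/d\to0$.

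Theorem 2 now gives $\|V_d\|^2/d\to\varsigma^{-2}$ in probability, and the moment bound gives convergence of expectations. The sequence was arbitrary, so the convergence is uniform. Jensen's inequality gives $E(R^2)\varsigma^2\ge1$. □

**Proof of Corollary 2.** Take $\mu=0$ and $\Sigma=I$, and put $D=T_n-\bar Z_n$. The distribution of $D$ is invariant under permutations and sign changes of the coordinates. Thus, for each $\varepsilon>0$,

$$E\big[(e\cdot D)^2I\{\|D\|\le\varepsilon\eta\}\big]=\frac1dE\big[\|D\|^2I\{\|D\|\le\varepsilon\eta\}\big]\le\frac{\varepsilon^2}n.$$

By Theorem 2, $P(\|D\|\le\varepsilon\eta)\to1$, so $\sqrt n\,e\cdot D\to0$ in probability. Since $E(e\cdot Z)^4\le6$, Lyapunov's theorem applies to $\sqrt n\,e\cdot\bar Z_n$, and the result follows. □
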